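# Exploration and Linear Learning Rates in Q-learning: A Square-Root Law for Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much exploration can speed up Q-learning on deterministic MDPs when the $n$th update of a state-action pair uses the learning rate $1/n$. With synchronous updates, the worst-case effect of the initial values decays like $t^{-(1-\gamma)}$, where $\gamma$ is the discount factor. We show that over all trajectories of all deterministic MDPs, the supremum of the possible decay exponents is the root of $(1-\lambda)^\lambda=\gamma$. This root is asymptotic to $\sqrt{1-\gamma}$ as $\gamma\to1$. No strategy on any deterministic MDP does better. Every smaller exponent is attained on a suitable, very large, deterministic MDP by a trajectory with finite covering time. Both results extend to the rates $c/(n+c-1)$ with $1\le c\le 1/(1-\gamma)$. Determinism is essential: we give a small stochastic MDP and a strategy for which the rate $1/n$ converges in polynomial time.

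**Keywords:** Reinforcement Learning, Q-Learning, Learning Rates, Exploration, Lower Bounds, Hardy's Inequality.

## 1. Introduction

A reinforcement learning agent chooses the data from which it learns. When the environment is a Markov Decision Process (MDP), each action produces a sample and also determines the state in which the next sample is taken. Q-learning (Watkins, 1989) uses each sample to move one entry of a table toward a target computed from the entries of the next state. Its speed therefore depends on the learning rate and on the order in which the agent visits the entries.

Even-Dar and Mansour (2003) studied the first of these choices. Write $H=1/(1-\gamma)$. They bounded the convergence time by a polynomial in $H$ for the rates $1/n^\omega$ with $1/2<\omega<1$, and by an exponential in $H$ for the linear rate $1/n$. They also showed that the linear rate needs order $(1/\varepsilon)^{H}$ steps to bring an initial value of one down to $\varepsilon$ when the rewards are zero. Their example has one state and one action, so it leaves the agent nothing to choose. On the basis of experiments with random exploration, they suggested that many other MDPs are slow as well.

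We ask whether the slowness persists when both the transitions and the exploration are as favorable as possible. For deterministic MDPs we find the exact exponent. Let $p^*$ solve $p(1-\gamma^p)=1$, so that $p^*\sim\sqrt H$. On *every* deterministic MDP, *every* strategy needs $\Omega((1/\varepsilon)^{p^*})$ steps in the zero-reward experiment. Conversely, for every $p>p^*$ there is a deterministic MDP with a trajectory on which $O((1/\varepsilon)^p)$ steps suffice, for all deterministic rewards and all initial values. Thus exploration can replace $H$ by about $\sqrt H$ in the exponent, and by nothing smaller. The MDPs that attain this are very large.

The lower bound needs both of its hypotheses. The linear rate converges in polynomial time on a small MDP whose transitions are slightly random, under a suitable strategy. It also does so on a deterministic cycle if the updates need not follow a trajectory.

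An informal calculation explains the value of $p^*$. Give a target of size $x$ the weight $x^p$. An entry that has averaged $m$ such targets is still at least $mx/n$ after $n$ updates. The values it displays while being corrected therefore have total weight about $mx^p/(p-1)$. On a trajectory, the agent must walk to the entry before each correction. The entries along the way receive targets of at least $\gamma,\gamma^2,\dots$ times the displayed value. Correcting one unit of weight thus creates about
$$\frac1{p-1}\cdot\frac{\gamma^p}{1-\gamma^p}$$
new units, and this number equals one at $p=p^*$.

The earlier bounds known to us either assume a fixed sampling law or cover all sequences with a given covering time. For the linear rate, Szepesvári (1998) obtained an exponent proportional to $1-\gamma$ under independent sampling. Devraj and Meyn (2017) showed that the asymptotic variance can be infinite when $\gamma>1/2$. Rescaling the linear rate by the horizon gives polynomial bounds (Jin et al., 2018; Wainwright, 2019). Qu and Wierman (2020) and Li et al. (2022) sharpened the asynchronous analysis for suitably tuned rates.

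Later lower bounds also use particular hard instances. Li et al. (2024) proved that synchronous Q-learning needs $\tilde\Omega(H^4/\varepsilon^2)$ iterations on a four-state MDP. Peng (2026) gave a lower bound for arbitrary predictable learning rates on a two-state MDP with a fixed behavior policy. We know of no earlier exponential lower bound that holds for every deterministic transition structure and every strategy, and of no earlier determination of the best exponent.

We use three known ideas. Our upper bound uses Hardy's inequality. Our lower bound is related to its reversal for decreasing sequences and functions (Bennett, 1986; Renaud, 1986). Regrouping learning-rate weights along a trajectory is central to the regret bounds of Jin et al. (2018). Finally, the polynomial examples update states in backward order, as in Gauss-Seidel value iteration and in the backward replay of Lin (1992).

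## 2. The Model

**Definition 1** *An MDP consists of a finite set of states, a finite nonempty set of actions at each state, and, for each state-action pair, a distribution of the next state and of a reward in $[0,R_{max}]$. Its* transition structure *is the MDP without the rewards. The structure is* deterministic *if every pair has a single next state.*

We write $N$ for the number of pairs. Each pair draws its outcomes from its own stream of independent samples. The discount factor is $\gamma\in(0,1)$, and we put $H=1/(1-\gamma)$ and $V_{max}=HR_{max}$. The optimal values satisfy $Q^*(s,a)=E[r+\gamma V^*(s')]$, where $V^*(s)=\max_aQ^*(s,a)$.

Let $(s_t,a_t)$, $t\ge0$, be a sequence of pairs, with rewards $r_t$ and next states $s'_t$. The sequence is a *trajectory* if $s_{t+1}=s'_t$ for all $t$. Every exploration strategy produces a trajectory, even if it is randomized or depends on the whole history. A sequence has *covering time* $L$ if every $L$ consecutive steps contain all the pairs. The *count* of a pair is the number of times it has occurred so far.

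**Notations:** $\|\cdot\|$ is the maximum norm. Inequalities between tables are entrywise.

## 3. Q-learning

At step $t$, asynchronous Q-learning changes only the entry $(s_t,a_t)$:
$$Q_{t+1}(s_t,a_t)=(1-\alpha)Q_t(s_t,a_t)+\alpha\Big(r_t+\gamma\max_aQ_t(s'_t,a)\Big).$$
We call the last bracket the *target*. The *$c$-linear* learning rate uses
$$\alpha_n=\frac{c}{n+c-1}$$
at the $n$th update of a pair. Throughout, $1\le c\le H$. The case $c=1$ is the linear rate, and $c=H$ is the rescaled linear rate of Wainwright (2019).

The *zero-reward run* $Z_t$ uses the same pairs, next states and learning rates as $Q_t$, but has all rewards zero and $Z_0\equiv1$. We write $Z_{t;\tau}$ for this run restarted from the all-ones table at time $\tau$, without resetting the counts. For deterministic transitions and rewards, Lemma 8 gives
$$\|Q_T-Q^*\|\le\|Z_T\|\,\|Q_0-Q^*\|. \tag{1}$$
Equality holds for zero rewards and $Q_0\equiv 1$. So $\|Z_T\|$ is exactly the worst-case relative error of the given sequence of pairs.

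Synchronous Q-learning updates all pairs at once. Its zero-reward run is the same on every MDP. After $n$ rounds, all entries equal
$$\prod_{i\le n}\big(1-(1-\gamma)\alpha_i\big)=\Theta\big(n^{-c(1-\gamma)}\big).$$

## 4. Our Main Results

The function $cp(1-\gamma^p)$ increases to infinity with $p$, and it is at most one at $p=1$. This justifies the following definition.

**Definition 2** *Let $p^*\ge1$ be the solution of $cp(1-\gamma^p)=1$, and let $\lambda^*=1/p^*$. Equivalently, $(1-\lambda^*/c)^{\lambda^*}=\gamma$.*

The exponent $\lambda^*$ is essentially the square root of the synchronous exponent:
$$\sqrt{c(1-\gamma)/2}\;\le\;\lambda^*\;\le\;\sqrt{c(1-\gamma)}. \tag{2}$$
To see this, put $x=p^*(1-\gamma)$. Since $1-\gamma^{p^*}\ge1-\gamma$, we have $x\le1$. The inequalities $x/(1+x)\le1-\gamma^{p^*}\le x$ give $1\le c(1-\gamma)(p^*)^2\le1+x$, which proves (2). They also give $x\le\sqrt{2(1-\gamma)}$, so the upper bound in (2) is asymptotically exact as $\gamma\to1$. For the linear rate, the values are as follows.

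| $\gamma$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| synchronous exponent | 0.5 | 0.1 | 0.01 | 0.001 |
| $\lambda^*$ | 0.654 | 0.298 | 0.098 | 0.031 |

Our first theorem attains every exponent below $\lambda^*$. The trajectory is fixed in advance and does not depend on the rewards.

**Theorem 3** *Let $1\le c\le H$ and $0<\lambda<\lambda^*$. There are a deterministic transition structure, a trajectory with finite covering time, and a constant $C$ such that, for all deterministic rewards and every $Q_0$, Q-learning with the $c$-linear rate satisfies*
$$\|Q_T-Q^*\|\le C\,T^{-\lambda}\,\|Q_0-Q^*\|\qquad\text{for all }T\ge1.$$
*With random rewards, $\|Q_T-Q^*\|=O\big(T^{-\lambda}+\sqrt{\ln T/T}\big)$ almost surely.*

The next theorem controls the constant for the linear rate. It bounds the average number of updates per pair, which is of order $(1/\varepsilon)^H$ in the synchronous model.

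**Theorem 4** *Let $\gamma\ge3/4$ and $c=1$. There are a deterministic transition structure and a trajectory with finite covering time such that, for every $\varepsilon\in(0,1)$, we have $\|Z_T\|\le\varepsilon$ whenever*
$$T\ge N\,(H/\varepsilon)^{C\sqrt H}.$$
*Here $C$ is an absolute constant.*

In this construction $N$ is exponential in a polynomial of $H$. We do not know whether a deterministic MDP of polynomial size allows a comparable speedup. Without determinism, or without the trajectory constraint, a small MDP allows a much larger one.

**Theorem 5** *Let $\gamma\ge1/2$ and $c=1$. The following hold with an absolute constant $C$.*

*(a) There is a stochastic transition structure with $O(H\ln H)$ pairs and the following property. For every $\varepsilon\in(0,V_{max}]$ and $\delta\in(0,1)$ there is a strategy such that, for all rewards and every $0\le Q_0\le V_{max}$, with probability at least $1-\delta$,*
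$$\|Q_T-Q^*\|\le\varepsilon\qquad\text{for all }T\ge(HV_{max}/\varepsilon)^{C}\ln(2/\delta).$$

*(b) On a deterministic cycle with $O(H\ln H)$ states there is a sequence of updates, which is not a trajectory, such that $\|Z_T\|\le\varepsilon$ for all $\varepsilon\in(0,1)$ and $T\ge(H/\varepsilon)^C$.*

Our last theorem shows that the exponent in Theorem 3 cannot be improved. It holds for each trajectory separately, and the learning rates may depend on the history.

**Theorem 6** *Let $1\le c\le H$ and $\kappa=\big(1-\frac1{cp^*}\big)^{cp^*+4}$. Consider any deterministic transition structure, any trajectory, and any $T\ge1$. Suppose that during the first $T$ steps, the $n$th update of each pair uses a rate in $[0,\min\{1,c/n\}]$. Then*
$$\|Z_T\|\ge(\kappa/T)^{\lambda^*}.$$
*Moreover, if $\|Z_T\|\le\varepsilon<1$, then*
$$T\ge\kappa\max\{1,\,N-cp^*\}\,(1/\varepsilon)^{p^*}.$$
*For $\gamma\ge3/4$ we have $\kappa\ge1/64$.*

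For $c=1$ and $\gamma\ge3/4$, this gives $T/N=\Omega\big((1/\varepsilon)^{\sqrt H}/\sqrt H\big)$, which complements Theorem 4.

The theorems also show when the initial error can decay as fast as the statistical rate $T^{-1/2}$. Synchronous updates require $2c(1-\gamma)\ge1$, whereas $\lambda^*\ge1/2$ is equivalent to $2c(1-\gamma^2)\ge1$. For the linear rate, the best exploration on the best deterministic MDP thus moves the critical discount factor from $1/2$ to $1/\sqrt2$. As $\gamma\to1$, a rescaling $c\ge H/4$ remains necessary on every deterministic MDP.

The lower bound has consequences for other rewards and other learning rates.

**Corollary 7** *Let $\gamma\ge3/4$. Consider any deterministic transition structure and any strategy.*

*(a) Use the linear rate, any rewards in $[0,R_{max}]$, and a constant initial value $q_0>\|Q^*\|+\varepsilon$. If $\|Q_T-Q^*\|\le\varepsilon$, then*
$$T\ge\frac1{64}\Big(\frac{q_0}{\|Q^*\|+\varepsilon}\Big)^{\sqrt H}.$$

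*(b) Use the rate $1/n^\omega$ with $0<\omega<1$. If $\|Z_T\|\le1/2$, then some pair has been updated at least $\big(H/\log_2^2(64T)\big)^{1/(1-\omega)}$ times.*

## 5. Background on Iterative Averaging

We first separate the noise from the initial error, in the manner of Bertsekas and Tsitsiklis (1996) and Even-Dar and Mansour (2003). Let
$$w_t=r_t+\gamma V^*(s'_t)-Q^*(s_t,a_t).$$
The successive noise terms of a fixed pair are independent, have mean zero, and are bounded by $V_{max}$. Let $W_0\equiv0$, and update the entry $(s_t,a_t)$ of $W_t$ toward $w_t$ with the learning rate of step $t$.

**Lemma 8** *If $\|W_t\|\le w$ for all $t\in[\tau,T]$, then*
$$\|Q_T-Q^*\|\le\big(\|Q_\tau-Q^*\|+w\big)\|Z_{T;\tau}\|+Hw.$$

**Proof** Put $D_t=Q_t-Q^*-W_t$ and $A=\|Q_\tau-Q^*\|+w$. We show by induction that $|D_t|\le AZ_{t;\tau}+\gamma Hw$. This holds at $t=\tau$. Step $t$ updates one entry of $D_t$ toward $\gamma(\max_aQ_t(s'_t,a)-V^*(s'_t))$. The absolute value of this quantity is at most
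$$\gamma\Big(A\max_aZ_{t;\tau}(s'_t,a)+\gamma Hw+w\Big)=A\gamma\max_aZ_{t;\tau}(s'_t,a)+\gamma Hw,$$
because $\gamma H+1=H$. This completes the induction. Adding $\|W_T\|\le w$ proves the lemma. ■

Taking $w=0$ gives (1). With zero rewards it also gives $\|Z_T\|\le\|Z_\tau\|\,\|Z_{T;\tau}\|$. Note that the norm of a zero-reward run never increases.

**Lemma 9** *Suppose that the transitions are deterministic, the rewards are zero, and the rates lie in $[0,1]$. If initially every entry is at least its target, then this remains true, and no entry ever increases.*

**Proof** An update moves an entry to a point between its target and its old value. So no entry increases, and hence no target increases. The updated entry is at least its old target, and therefore at least its new one. ■

The all-ones table satisfies this hypothesis. The next lemma describes how the $c$-linear rate weighs past targets.

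**Lemma 10** *Under the $c$-linear rate, an entry that has received targets $z_1,\dots,z_n$, with $n\ge1$, equals $\sum_{i\le n}\beta_{i,n}z_i$. The weights are nonnegative and sum to one. They satisfy $\beta_{i,n}\le c/n$ and, for $1\le m\le n$,*
$$\sum_{i\le m}\beta_{i,n}\le\min\Big\{\frac mn,\ \Big(\frac{m+c}{n+c}\Big)^c\Big\}.$$

**Proof** We have $\beta_{i,n}=\alpha_i\prod_{l=i+1}^n(1-\alpha_l)$, and the weights sum to one because $\alpha_1=1$. Since $\beta_{i+1,n}/\beta_{i,n}=(i+c-1)/i\ge1$, the largest weight is $\alpha_n\le c/n$. The first $m$ weights sum to $\prod_{l=m+1}^n(1-\alpha_l)$. This product is at most $m/n$ because $\alpha_l\ge1/l$. It is also at most
$$\exp\Big(-\sum_{l=m+1}^n\alpha_l\Big)\le\exp\Big(-c\int_{m+c}^{n+c}\frac{dx}x\Big).\qquad■$$

If an entry with a positive count is restarted from the value one, Lemma 10 applies with all its earlier targets replaced by one.

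**Lemma 11 (Hardy's inequality; Hardy, Littlewood and Pólya, 1934, Theorem 326)** *For $p>1$ and every nonnegative sequence $(z_i)$,*
$$\sum_n\Big(\frac1n\sum_{i\le n}z_i\Big)^p\le\Big(\frac p{p-1}\Big)^p\sum_iz_i^p.$$

## 6. Asynchronous Q-learning on a Deterministic MDP

In this section we prove Theorems 3 and 4. The MDP offers many ways to reach each state. While the value of a state is being lowered, the agent switches to a different, rarely used approach each time the value drops slightly. The entries on any one approach then receive targets of nearly equal size. This is the situation in which the calculation of the introduction is accurate.

### 6.1 The MDP and the Trajectory

Fix $p>p^*$. Then $p>1$ and $\gamma^p/(1-\gamma^p)<cp-1$. By continuity we can choose $\eta\in[\gamma^{1/3},1)$ such that
$$\rho=\frac{\gamma}{\eta^2},\qquad\mu=\frac{\rho^p}{1-\rho^p},\qquad\xi=\eta-\Big(\frac{\mu}{cp-1}\Big)^{1/p}$$
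satisfy $\xi>0$. Note that $\rho\le\eta$. Put
$$C_0=1+\frac{1+c}{cp-1},\qquad C_1=\xi^{-p}\Big(C_0^{1/p}+\frac{cp}{p-1}\Big)^p.$$
Choose an even integer $h$ so large that $\Gamma=\eta^{-h/2}$ and $\zeta=\sum_{r\ge1}\Gamma^{-r(p-1)}$ satisfy
$$\Gamma\ge2,\qquad 3ch\zeta(\mu C_1+1)\le1-\eta. \tag{3}$$
This is possible because $\zeta$ decays exponentially in $h$. Finally, take any integer $K\ge3$ and set
$$\theta_k=\Gamma^{-k},\qquad I=(K+1)h/2,\qquad\Lambda=\Gamma^{(K+2)p},$$
$$B=\Big\lceil\frac1{(1-\eta)\rho^h\theta_{K+1}}\Big\rceil,\qquad d=(hI+1)B^{h^2K},\qquad G=\lceil\Lambda d^{h+1}\rceil.$$
Each $\theta_k$ is an integer power of $\eta$, and $\theta_{K+1}=\eta^I$.

**The MDP.** Take the complete $d$-ary tree of depth $h$ with root $o$. We call its non-root vertices *nodes*, and write $|u|$ for the depth of $u$. The states are the vertices of depth less than $h$. The pairs are identified with the nodes:

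- A node of depth less than $h$ is the only action of the state with the same name.
- Each leaf is an action of the state $o$.

In both cases, the next state of a node is its parent.

An *episode* starts at $o$, chooses a leaf, and returns to $o$ after $h$ steps. It updates the leaf and then the nodes above it. Between episodes, the count of a non-leaf node is the sum of the counts of its children.

A *tour* consists of one episode for each leaf, in a fixed order. The trajectory begins with a tour and continues with an infinite sequence of *phases*. After every $G$th non-tour episode of the trajectory we insert another tour. It belongs to the current phase and is completed before any further decision is made. The tours recur periodically, so the covering time is at most $h(G+d^h)$.

**The reference run.** A phase that begins at time $\tau$ is defined through a reference run $Y$. This run has zero rewards, uses the true counts, and starts at time $\tau$ from $Y(u)=\eta^{|u|}$. Put
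$$U(u)=Y(u)/\eta^{|u|},\qquad U(o)=\Gamma^{-2}\max_{v\text{ a leaf}}U(v).$$
In these units every node starts at one, and its target is $\eta\rho$ times the value of its parent. By Lemma 9, $U$ never increases. Zero-reward updates are monotone and positively homogeneous, and initially $\Gamma^2Y\ge1$. Hence, at every time $t$ in the phase,
$$\|Z_{t;\tau}\|\le\Gamma^2\max_uU(u). \tag{4}$$

**A phase.** Let $b$ be the number of episodes before the phase. We call these episodes *old*. Each non-leaf node $u$ *reserves* the $I$ children with the smallest counts, and names them $u_0,\dots,u_{I-1}$.

The *road* $(u,i)$ is a fixed path $v_1=u_i,v_2,\dots,v_{h-|u|}$ down to a leaf, in which $v_{l+1}$ is an unreserved child of $v_l$. A road contains exactly one reserved node, namely its first, so different roads are disjoint. The episode of a road is the episode of its leaf. If $u$ is itself a leaf, its roads are empty and their episode is that of $u$.

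At the start of the phase, a node is *active* if neither it nor any ancestor is reserved. These nodes have the *label* $\ell(u)=1$. All other nodes are inactive.

The phase has *epochs* $k=1,\dots,K$, and each epoch has *stages* $j=1,\dots,h$. Stage $(k,j)$ treats the nodes $u$ of depth $j$ one at a time, as follows.

1. If $u$ is inactive, repeat any episode through $u$ until $U(u)\le\theta_k$.
2. If $u$ is active and $\ell(u)\le\theta_k$, do nothing.
3. If $u$ is active and $\ell(u)>\theta_k$, call it *due*. While $U(u)>\theta_{k+1}$, find $i$ with $\eta^{i+1}<U(u)\le\eta^i$ and use the road $(u,i)$ in two steps.
   - (a) For $l=1,\dots,h-j$, repeat the episode of the road until $U(v_l)\le\rho^l\eta^i$. Then make all the nodes of the road active, with labels $\ell(v_l)=\rho^l\eta^i$.
   - (b) Repeat the episode of the road until $U(u)\le\eta^{i+1}$.

Each stopping condition is tested before each repetition. In step 3 we always have $0\le i<I$.

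The episodes of steps 1 and 3(a) are *auxiliary*. An episode of step 3(b) is a *main* episode; it *serves* $u$ and has *level* $\eta^i$. When it starts,
$$U(u)>\eta^{i+1}\ge\theta_{k+1}. \tag{5}$$

**Lemma 12** *The following hold during a phase.*

*(i) Each road is selected at most once. Every active node $u$ has $U(u)\le\ell(u)$, and its parent is either the root or an active node with label at least $\ell(u)$.*

*(ii) After stage $(k,j)$, all nodes of depth $j$ have $U\le\theta_k$, and the due ones have $U\le\theta_{k+1}$.*

*(iii) In a main episode of epoch $k$ that serves $u$, the targets of $u$ and of the nodes above it are at most $\eta\theta_{k+1}$. The target of each node $v$ on the road is at most $\ell(v)$.*

*(iv) A loop "until $U(v)\le y$" that starts when $v$ has count $n$ makes at most $(B-1)n$ repetitions.*

**Proof** After the road $(u,i)$ has been used, $U(u)\le\eta^{i+1}$, so the road is not selected again. A node satisfies $U\le\ell$ when it becomes active, and $U$ never increases. Labels decrease along a road. When the road is selected, $\rho\eta^i\le\eta^{i+1}<U(u)\le\ell(u)$. This proves (i).

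We prove the other claims by induction on the stages. At the start of epoch $k$ all nodes have $U\le\theta_{k-1}$. Thus $U(o)\le\theta_{k+1}$ throughout the epoch. In stage $(k,j)$, the parent of each node of depth $j$ has $U\le\theta_k$.

Suppose that $u$ is due. By (i), the nodes above $u$ are active and have labels greater than $\theta_k$. A stage activates only nodes deeper than those it treats. Hence the nodes above $u$ were already due in their own stages of this epoch, and they have $U\le\theta_{k+1}$. Together with step 3(a), this gives (iii).

These bounds show that in every loop "until $U(v)\le y$", the targets of $v$ are at most $\eta y$. Also $y\ge\rho^h\theta_{K+1}$. Once the count of $v$ reaches $Bn$, Lemma 10 gives $U(v)\le1/B+\eta y\le y$. This proves (iv). The stage therefore ends, and (ii) follows from the stopping rules and (i). ■

### 6.2 The Length of a Phase

Call an initial part of a phase *admissible* if it consists of whole episodes and contains at most $b/d$ tour episodes. In Lemmas 13 to 15, all quantities refer to a fixed admissible part. Lemma 16 will show that the whole phase is admissible.

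We start with the auxiliary episodes. They are few because reserved nodes begin with small counts.

**Lemma 13** *The auxiliary and tour episodes together number at most $b$.*

**Proof** At each depth, at most $Ib/d$ old episodes pass through a reserved node. At the start of a stage, define $\sigma$ as $(hI+1)b/d$ plus the number of auxiliary episodes so far.

The *entry nodes* of the stage are the inactive nodes it treats and the first nodes of the roads it selects. No entry node is an ancestor of another, so an episode passes through at most one of them. For an entry node $v$, let $n'(v)$ count the episodes through $v$ of three kinds: old episodes, auxiliary episodes of earlier stages, and tour episodes of the whole admissible part. Every entry node is reserved or has a reserved ancestor. Hence $\sum_vn'(v)\le\sigma$.

Main episodes pass only through active nodes. So during step 1 or step 3(a) for $v$, the count of $v$ is at most $n'(v)$ plus the number of auxiliary episodes spent on $v$ in this stage. The same quantity bounds the counts of the nodes below $v$. By Lemma 12(iv), each of the at most $h$ loops multiplies this quantity by at most $B$. Thus at most $(B^h-1)n'(v)$ auxiliary episodes are spent on $v$.

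Each stage therefore multiplies $\sigma$ by at most $B^h$. There are $hK$ stages, so the final value is at most $B^{h^2K}(hI+1)b/d=b$. This value bounds the total number of auxiliary and tour episodes. ■

Call an episode *extra* if it is old, auxiliary, or part of a tour. There are at most $2b$ extra episodes. Let $n_{ex}(u)\ge1$ be the number that pass through $u$, so that $\sum_un_{ex}(u)\le2hb$. As in Section 5, we take the targets of old episodes to be one.

Let $F_k$ be the number of main episodes in epoch $k$, and define
$$X=\Big(\sum_{\text{main episodes}}\text{level}^{\,p}\Big)^{1/p},\qquad\Phi=\sum_kF_k\theta_{k+1}^p,\qquad E=2b+\Phi.$$
A *road visit* of $u$ is a main episode whose road contains $u$. Let $m(u)$ be the number of road visits of $u$. A main episode of level $\eta^i$ makes road visits to nodes with labels $\rho\eta^i,\rho^2\eta^i,\dots$. Therefore
$$\sum_{u\text{ active}}m(u)\ell(u)^p\le\mu X^p. \tag{6}$$
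The next lemma is where we use $\xi>0$, and hence $p>p^*$.

**Lemma 14** $X^p\le C_1hE$.

**Proof** Let $z_i(u)$ be the $i$th target of $u$, replaced by zero if that update is a road visit. An extra episode contributes $h$ targets, each at most one. By Lemma 12(iii), a main episode of epoch $k$ contributes at most $h$ nonzero terms, each at most $\theta_{k+1}$. Hence
$$\sum_u\sum_iz_i(u)^p\le hE. \tag{7}$$

Suppose that $m(u)>0$, and let $n_u$ be the count of $u$ just after its last road visit. All road visits of $u$ occur in the stage that activates $u$. They precede every main episode that serves $u$ or a descendant of $u$. Thus $n_u\le m(u)+n_{ex}(u)$.

Consider a main episode that serves $u$ and starts when the count of $u$ is $n$. Then $n\ge n_u$. By (5) and Lemma 10,
$$\eta\cdot\text{level}\;\le\;\ell(u)\Big(\frac{n_u+c}{n+c}\Big)^c+\frac cn\sum_{i\le n}z_i(u). \tag{8}$$
If $m(u)=0$, the same bound holds without the first term. Comparison with an integral gives
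$$\sum_{n\ge n_u}\Big(\frac{n_u+c}{n+c}\Big)^{cp}\le1+\frac{n_u+c}{cp-1}\le\frac{m(u)}{cp-1}+C_0\,n_{ex}(u).$$

Different main episodes have different pairs $(u,n)$. Take the $\ell_p$ norm of (8) over all main episodes and apply the triangle inequality. For the first term use the last display, (6) and $\ell(u)\le1$. For the second use Lemma 11 and (7). We obtain
$$\begin{aligned}
\eta X&\le\Big(\frac{\mu X^p}{cp-1}+2C_0hb\Big)^{1/p}+\frac{cp}{p-1}(hE)^{1/p}\\
&\le(\eta-\xi)X+\Big(C_0^{1/p}+\frac{cp}{p-1}\Big)(hE)^{1/p}.
\end{aligned}$$
Rearranging proves the lemma. ■

We now bound $\Phi$ by a fraction of $E$. The gain comes from the factor $\Gamma$ between the label of a due node and the value to which it is lowered.

**Lemma 15** $\Phi\le b$.

**Proof** Let $u$ be due in epoch $k$. Let $\Sigma_k(u)$ be the sum of its targets in road visits, in extra episodes, and in the other main episodes of earlier epochs. While $u$ is being served in epoch $k$, all its remaining targets are at most $\eta\theta_{k+1}$. So if a main episode serves $u$ at count $n$, then (5) and Lemma 10 give
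$$\theta_{k+1}<\frac cn\Sigma_k(u)+\eta\theta_{k+1}.$$
Since $n\ge1$, at most $c\Sigma_k(u)/((1-\eta)\theta_{k+1})$ episodes serve $u$ in this epoch. Summing over the due nodes and using Lemma 12(iii),
$$\frac{1-\eta}cF_k\theta_{k+1}\le\sum_{u:\ \ell(u)>\theta_k}m(u)\ell(u)+2hb+h\sum_{k'<k}F_{k'}\theta_{k'+1}.$$
Multiply by $\theta_{k+1}^{p-1}$ and sum over $k$. The three geometric series that arise satisfy
$$\sum_{k:\ \theta_k<\ell}\theta_{k+1}^{p-1}\le\zeta\ell^{p-1},\qquad\sum_{k\ge1}\theta_{k+1}^{p-1}\le\zeta,\qquad\sum_{k>k'}\theta_{k+1}^{p-1}\le\zeta\theta_{k'+1}^{p-1}.$$
By (6) and Lemma 14,
$$\frac{1-\eta}c\Phi\le\zeta(\mu X^p+hE)\le h\zeta(\mu C_1+1)E.$$
Now (3) gives $\Phi\le E/3=(2b+\Phi)/3$, so $\Phi\le b$. ■

**Lemma 16** *A phase that starts at time $\tau$ ends at a time $\tau'\le\Lambda\tau$, and $\|Z_{\tau';\tau}\|\le\Gamma^{2-K}$.*

**Proof** By Lemma 15, an admissible part has at most $b\,\theta_{K+1}^{-p}$ main episodes. At its end, the whole trajectory therefore has at most $2b+\Gamma^{(K+1)p}b\le\Lambda b$ episodes.

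Suppose that the phase is admissible up to a moment when a tour is to be inserted. Including this tour, at most $\Lambda b/G$ tours have been inserted since the trajectory began. They contain at most $d^h\Lambda b/G\le b/d$ episodes. So the phase is still admissible after the tour. By induction the entire phase is admissible, and $\tau'\le\Lambda\tau$.

At time $\tau'$, all nodes have $U\le\theta_K$ by Lemma 12(ii). The second claim follows from (4). ■

### 6.3 The Convergence Rate

Let $\tau_0=hd^h\le hN$, let $\tau_r$ be the end of the $r$th phase, and put
$$\lambda'=\frac{K-2}{(K+2)p}.$$
Then $\Gamma^{2-K}=\Lambda^{-\lambda'}$. For $\tau_r\le T<\tau_{r+1}$, Lemma 16 gives $\|Z_T\|\le\Lambda^{-r\lambda'}$ and $T\le hN\Lambda^{r+1}$. Hence
$$\|Z_T\|\le(h\Lambda N/T)^{\lambda'}. \tag{9}$$
This bound holds trivially for $1\le T<\tau_0$ as well.

**Proof of Theorem 3** Choose $p>p^*$ and then $K$ so that $\lambda'>\lambda$. The first claim follows from (1) and (9).

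For random rewards, let $\phi(t)=t^{-\lambda}$ if $\lambda<1/2$, and let $\phi(t)=\sqrt{\ln t/t}$ otherwise. Lemma 10 gives $\sum_i\beta_{i,n}^2\le c/n$. By Hoeffding's inequality and the Borel-Cantelli lemma, an entry of $W$ with count $n$ is almost surely $O(\sqrt{\ln n/n})$. The covering time is finite, so $\|W_t\|\le A\phi(t)$ for all $t\ge\tau_0$, with an almost surely finite $A$.

Let $\Delta_r=\|Q_{\tau_r}-Q^*\|$. Lemmas 8 and 16 give
$$\Delta_{r+1}\le\Lambda^{-\lambda'}\Delta_r+(H+1)A\phi(\tau_r).$$
Since $\phi(\tau_r)\le\Lambda^\lambda\phi(\tau_{r+1})$ and $\lambda<\lambda'$, the ratios $\Delta_r/\phi(\tau_r)$ are bounded. For $\tau_r\le T\le\tau_{r+1}$, Lemma 8 bounds the error by $\Delta_r+(H+1)A\phi(\tau_r)=O(\phi(T))$. ■

**Proof of Theorem 4** Let $g=\ln(1/\gamma)$, so that $1/H\le g\le2/H$. Take $p=6/\sqrt g$, $\eta=\gamma^{1/4}$ and $K=3$. Then $11\le p\le6\sqrt H$, and $p>p^*$ by (2). Also
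$$\frac{\mu}{p-1}=\frac1{(e^{pg/2}-1)(p-1)}\le\frac4{p^2g}\le e^{-2},\qquad\eta=e^{-9/p^2}\ge e^{-1/p}.$$
It follows that $\xi\ge e^{-1/p}-e^{-2/p}\ge1/(2p)$, $C_1\le(8p)^p$ and $\mu\le p$.

We have $1-\eta\ge1/(8H)$ and $\Gamma=e^{gh/8}$. So (3) holds for some even $h=O(H\ln H)$. Then $\Gamma=H^{O(1)}$, $\Lambda=\Gamma^{5p}=H^{O(\sqrt H)}$ and $\lambda'=1/(5p)$. By (9), we have $\|Z_T\|\le\varepsilon$ once $T\ge h\Lambda N\varepsilon^{-5p}$. ■

## 7. Asynchronous Q-learning on a Stochastic MDP

In this section we prove Theorem 5. A shortcut that rarely succeeds has little effect on the values, but the agent can use it by trying repeatedly. This lets a trajectory update a chain in backward order.

We take $c=1$ and choose new parameters:
$$\nu=\frac1{6H},\qquad h=\lceil H\ln(1/\nu)\rceil,\qquad B=\lceil H/\nu\rceil.$$
Thus $\gamma^h\le\nu$ and $H/B\le\nu$.

The MDP has a hub $o$ and two chains, with states $(i,j)$ for $i\in\{1,2\}$ and $1\le j\le h$. The only action at $(i,j)$ leads to $(i,j-1)$, where $(i,0)=o$. The hub has one action $a_{i,j}$ for each chain state. With probability $\nu$ this action *succeeds* and leads to $(i,j)$. Otherwise it leads to $(3-i,h)$, the far end of the other chain. An episode is one excursion from the hub.

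Consider the event that both of the following hold for all $n\ge n_0$.

- The first $n$ uses of each hub action contain between $\nu n/2$ and $2\nu n$ successes.
- The average of the first $n$ noise terms of each pair has absolute value at most $\varepsilon/(2H)$.

By Hoeffding's inequality and a union bound over $n$ and the $4h$ pairs, this event has probability at least $1-\delta$ for some integer $n_0\le(HV_{max}/\varepsilon)^{O(1)}\ln(2/\delta)$. We assume that it holds.

The strategy first uses every hub action $2n_0$ times. This ends at a time $\tau$ when all counts are at least $n_0$. Below, $Z$ denotes the run $Z_{t;\tau}$.

A *sweep* treats the chains $i=1,2$ in turn. To treat chain $i$, let $b$ be the number of episodes so far. Then, for $j=1,\dots,h$, use the action $a_{i,j}$ exactly $\lceil2Bb/\nu\rceil$ times.

**Lemma 17** *Suppose that $\|Z\|\le y$ when a sweep starts, and that all hub entries are at most $x$ from then on. Then $Z(i,j)\le\gamma^jx+\nu y$ at all times after the sweep.*

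**Proof** We show by induction on $j$ that $Z(i,j)\le\gamma^jx+Hy/B$ from the end of the turn of $a_{i,j}$ onward. The assumption on the hub supplies the case $j=0$.

The earlier turns for chain $i$ do not visit $(i,j)$. So its count is at most $b$ when its turn begins. When the turn ends, $a_{i,j}$ has succeeded at least $Bb$ times in total, so the count is at least $Bb$. The value from before the turn therefore has weight at most $1/B$. Every later target is at most $\gamma^jx+\gamma Hy/B$. Adding the two contributions and using $1+\gamma H=H$ completes the induction. ■

After time $\tau$ the strategy repeats a *round* with three parts. The first part is a sweep. The second uses every hub action $\lceil b/\nu\rceil$ times, where $b$ is the number of episodes before this part. The third is another sweep.

**Lemma 18** *A round divides $\|Z\|$ by at least $H$, and multiplies the number of episodes by at most $H^{O(1)}$.*

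**Proof** Let $y=\|Z\|$ at the start of the round. Lemma 17 with $x=y$ gives $Z(i,h)\le2\nu y$ at all times after the first sweep.

Consider a hub entry at any time after the second part. Its value from before that part has weight at most $\nu$. Later successes have total weight at most $2\nu$. All other targets are at most $2\nu y$. So the entry is at most $5\nu y$.

Lemma 17 with $x=5\nu y$ now bounds all entries by $6\nu y=y/H$ after the second sweep. Treating one chain multiplies the number of episodes by $O(hB/\nu)$, and the second part multiplies it by $O(h/\nu)$. This proves the second claim. ■

**Proof of Theorem 5** For (a), after $\lceil\log_H(4V_{max}/\varepsilon)\rceil$ rounds we have $\|Z\|\le\varepsilon/(4V_{max})$. By Lemma 18, this takes at most $n_0(HV_{max}/\varepsilon)^{O(1)}$ steps. Also $\|Q_\tau-Q^*\|\le V_{max}$. Lemma 8 with $w=\varepsilon/(2H)$ then bounds the error by $\varepsilon$ at all later times.

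For (b), take states $1,\dots,h$, where $j$ leads to $j-1$ and state $1$ leads to $h$. Update every state once. Then make repeated passes in the order $1,\dots,h$, updating each state until its count has been multiplied by $B$.

Suppose that $\|Z\|\le y$ before two consecutive passes. As in Lemma 17, the $l$th block of updates leaves its entry at most $\gamma^ly+Hy/B$. After both passes, all entries are at most $2\nu y\le y/H$. The time has been multiplied by $B^2=H^{O(1)}$. Repeating this $\lceil\log_H(1/\varepsilon)\rceil$ times proves (b). ■

## 8. Lower Bound for Every Deterministic MDP and Every Strategy

In this section we prove Theorem 6. Write $p=p^*$, so that
$$cp-1=cp\,\gamma^p>0,\qquad\kappa=\gamma^{p(cp+4)}.$$
Let $n_t(u)$ be the count of the pair $u$ before step $t$. Let $x_t=\max_aZ_t(s_t,a)$ be the value of the current state. Our potential is
$$J_t=\sum_un_t(u)Z_t(u)^p-(cp-1)x_t^p.$$
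The counts sum to $t$, so
$$T\,\|Z_T\|^p\ge J_T. \tag{10}$$

**Lemma 19** *For $t<T$ we have $J_{t+1}\ge J_t$. If step $t$ is the first update of a pair, then $J_{t+1}\ge J_t+\gamma^p$.*

**Proof** Suppose that step $t$ is the $n$th update of its pair. Let $q$ and $q'$ be the entry before and after the step, and let $z$ be its target. The sequence is a trajectory, so $z=\gamma\max_aZ_t(s_{t+1},a)$. The transitions are deterministic, so Lemma 9 gives
$$\gamma x_{t+1}\le z\le q'\le q\le x_t. \tag{11}$$
The assumption on the learning rate gives $n(q-q')\le c(q-z)$. By convexity of the $p$th power, the sum in $J$ changes by
$$\begin{aligned}
n(q')^p-(n-1)q^p&\ge q^p-np\,q^{p-1}(q-q')\\
&\ge cp\,q^{p-1}z-(cp-1)q^p\\
&\ge cp\,\gamma^px_{t+1}^p-(cp-1)x_t^p\\
&=(cp-1)\big(x_{t+1}^p-x_t^p\big).
\end{aligned}$$
This proves the first claim.

If $n=1$, then $q=x_t=1$, and the sum changes by $(q')^p\ge\gamma^px_{t+1}^p$. Therefore
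$$J_{t+1}-J_t\ge\gamma^px_{t+1}^p+cp\,\gamma^p\big(1-x_{t+1}^p\big)\ge\gamma^p.\qquad■$$

The potential starts at the negative value $J_0=-cp\,\gamma^p$. The proof of the next lemma shows that it becomes positive before the entries can become small.

**Lemma 20** $T\,\|Z_T\|^p\ge\kappa$.

**Proof** We use two observations. First, one step multiplies the smallest entry by a factor of at least $\gamma$. Second, every entry is a convex combination of one and its past targets. By (11), all entries of $Z_t$ are therefore at least $\gamma\min_{t'\le t}x_{t'}$.

Let $y=\gamma^{cp+1}$. If $x_t\ge y$ for all $t\le T$, then $\|Z_T\|\ge\gamma y$, and the claim follows.

Otherwise, let $\tau\le T$ be the first time with $x_\tau<y$. Since $x_\tau\ge\gamma^\tau$, we have $\tau>cp+1$. All entries of $Z_{\tau-1}$ are at least $\gamma y$, so $x_\tau\ge\gamma^2y$. All entries of $Z_\tau$ are at least $\gamma x_\tau$. Hence
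$$J_\tau\ge(\tau-cp)(\gamma x_\tau)^p\ge(\gamma^3y)^p=\kappa.$$
Lemma 19 and (10) complete the proof. ■

**Proof of Theorem 6** The first claim is Lemma 20. If $\|Z_T\|\le\varepsilon<1$, then every pair has been updated. Lemma 19 and (10) give $T\varepsilon^p\ge\gamma^p(N-cp)$. Since $\gamma^p\ge\kappa$, combining this with Lemma 20 proves the second claim.

If $\gamma\ge3/4$, then (2) gives $cp\ge\sqrt{cH}\ge2$. The function $(1-1/x)^{x+4}$ increases for $x\ge2$, so $\kappa\ge2^{-6}$. ■

**Proof of Corollary 7** For (a), the rewards are nonnegative, so $Q_t\ge q_0Z_t$ by induction. Thus $\|Z_T\|\le(\|Q^*\|+\varepsilon)/q_0<1$. Apply Theorem 6 with $c=1$, and use $p^*\ge\sqrt H$.

For (b), let $\bar n$ be the largest count at time $T$, and put $c=\bar n^{1-\omega}$. Every rate used so far satisfies $n^{-\omega}\le c/n$. If $c>H$, the claim is immediate. Otherwise, Theorem 6 and (2) give $64T\ge2^{\sqrt{H/c}}$, which says that $c\ge H/\log_2^2(64T)$. ■
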